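# Ordering all Φ-dependence measures of a Gaussian copula via majorization of canonical correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Φ-dependence between two random vectors depends on the choice of a convex function Φ, and different choices may rank two Gaussian copulas differently. This article gives sharp majorization conditions under which all choices agree. We first show that weak majorization of the canonical correlations raised to the power 3/2 orders every Φ-dependence measure, and that no larger exponent does. Next, we show that the exponent improves to 2 as soon as the squared canonical correlations add up to at least 4. This exponent and this threshold are again optimal. Consequences include bounds on all Φ-dependence measures and a sharp finite-sample lower bound for the power of the Neyman–Pearson test of independence. The results are illustrated with examples.

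---

## 1. Introduction

A classical way to quantify dependence is to measure how far a joint distribution is from the product of its marginals. Mutual information is the best known instance, see e.g. Joe (1989). De Keyser and Gijbels (2023) study the whole family of copula-based Φ-dependence measures between random vectors. For Gaussian copulas, they obtain closed forms for the mutual information and the Hellinger distance, and asymptotic normality of plug-in estimators. They also compare the strength of dependence across periods of time, once for each of these two measures. This raises the question studied here: when is one Gaussian copula more dependent than another *for every* Φ?

Orderings of this type go back to Ali and Silvey (1965) and Joe (1987). For two jointly Gaussian vectors, each Φ-dependence is a nondecreasing function of each canonical correlation; see Ali and Silvey (1965) and Butucea et al. (2026, Proposition 3.5 and Theorem 3.6). The latter authors call the uniform ranking the Csiszár order. They characterize it when there is a single canonical correlation and derive sufficient conditions from monotonicity in higher dimensions. They also comment on convexity in the squared canonical correlations. Monotonicity is silent when one canonical correlation rises while another falls. Mordant and Segers (2022) use majorization of eigenvalues for dependence measures based on optimal transport, but we know of no such trade-off that holds uniformly in Φ.

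We determine the best trade-off within the scale of powers. The answer is the exponent 3/2 in general, and the exponent 2 once the sum of the squared canonical correlations reaches 4. That sum is exactly the asymptotic variance of the mutual information estimator of De Keyser and Gijbels (2023).

The uniform ranking is the Blackwell order between the corresponding problems of testing independence. Mu et al. (2021) show, for generic pairs with bounded log-likelihood ratios, that an ordering of all Rényi divergences becomes a Blackwell ordering in large samples. Our log-likelihood ratios are unbounded, and we obtain such a conclusion with an explicit, dimension-free sample size. We borrow from that paper the idea of subtracting an exponential variable from the log-likelihood ratio.

Section 2 fixes notation, and Section 3 reduces the problem to an inequality between densities. Sections 4 and 5 treat the exponents 3/2 and 2, and Section 6 discusses what remains open. The proofs of Theorems 1 and 2 are given in the Appendix.

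## 2. Notation and orderings

Let $\mathbf X=(\mathbf X_1,\mathbf X_2)$ have continuous marginals and a Gaussian copula $P$ with positive definite correlation matrix $\mathbf R$, having blocks $\mathbf R_{ij}$. Let $Q$ be the Gaussian copula with matrix $\mathbf R_0=\operatorname{diag}(\mathbf R_{11},\mathbf R_{22})$, and put $L=\log(dP/dQ)$. For a convex $\Phi:(0,\infty)\to\mathbb R$ with $\Phi(1)=0$, the Φ-dependence is
$$\mathcal D_\Phi=\mathbb E_Q\big[\Phi(e^{L})\big]\in[0,\infty].$$

The canonical correlations $\boldsymbol\rho=(\rho_1,\dots,\rho_d)\in[0,1)^d$ are the singular values of $\mathbf R_{11}^{-1/2}\mathbf R_{12}\mathbf R_{22}^{-1/2}$. They determine $\mathcal D_\Phi$, so we write $\mathcal D_\Phi(\boldsymbol\rho)$. Appending zeros changes nothing. We therefore assume $d\ge2$, and we can compare copulas with different group sizes. Powers $\boldsymbol\rho^s$ are taken componentwise, and $\mathbf x=\boldsymbol\rho^2$.

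**Definition 1. (uniform ordering)** We write $\boldsymbol\rho\preceq\widetilde{\boldsymbol\rho}$ if $\mathcal D_\Phi(\boldsymbol\rho)\le\mathcal D_\Phi(\widetilde{\boldsymbol\rho})$ for every Φ as above.

Weak majorization $\mathbf u\prec_w\mathbf v$ means that, for every $j$, the sum of the $j$ largest entries of $\mathbf u$ is at most that of $\mathbf v$. Majorization $\mathbf u\prec\mathbf v$ requires in addition equal totals. We need two facts from Marshall et al. (2011, 5.A.9 and 2.B.1).

- (M1) If $\mathbf u\prec_w\mathbf v$, there is a $\mathbf u'\prec\mathbf v$ with $\mathbf u\le\mathbf u'$ componentwise.
- (M2) If $\mathbf u\prec\mathbf v$, then, up to permutations, $\mathbf v$ is reached from $\mathbf u$ by finitely many transfers from one entry to another that is at least as large.

**Example 1.** In terms of canonical correlations, the mutual information and half Hellinger distance are
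$$I=-\frac12\sum_j\log(1-x_j)\qquad\text{and}\qquad 1-\prod_j\frac{(1-x_j)^{1/4}}{(1-x_j/4)^{1/2}}.$$
To three decimals, they equal $0.511$ and $0.155$ at $\boldsymbol\rho=(0.8,0)$, but $0.549$ and $0.150$ at $\boldsymbol\rho=(0.65,0.65)$. The two measures thus disagree on which copula is more dependent.

## 3. Φ-dependence and canonical correlations

*3.1. Reduction to one distribution function*

After a linear change of the normal scores, $Q$ is standard normal and $P$ has independent components with variances $1\pm\rho_j$ or $1$. Hence, under $P$,
$$L\overset{d}{=}I+W,\qquad W=\frac12\sum_j\rho_j(\xi_j^2-\eta_j^2),$$
with independent standard normal $\xi_j,\eta_j$. This is Pinsker's representation; see Huffmann and Mittelbach (2021).

For a finite list $\mathbf a$ of positive numbers, let $p_{\mathbf a}$ be the density with characteristic function
$$\widehat p_{\mathbf a}(\omega)=\prod_j(1+a_j\omega^2)^{-1/2}.$$
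If $\varphi_v$ denotes the $\mathcal N(0,v)$ density, then
$$p_{\mathbf a}(z)=\mathbb E[\varphi_V(z)],\qquad V=\sum_ja_j\xi_j^2. \tag{1}$$
So $p_{\mathbf a}$ is even and decreases on $(0,\infty)$. For a list of length $n\ge2$, it has bounded continuous derivatives up to order $n-2$. When $\mathbf x\in(0,1)^d$, the density of $W$ is $p_{\mathbf x}$.

Let $\mathcal E$ be an independent standard exponential variable, and define
$$B_{\mathbf x}(\ell)=\mathbb E_Q\big[\min(e^L,e^\ell)\big]=\mathbb E_P\big[\min(1,e^{\ell-L})\big]=\mathbb P(I+W-\mathcal E\le\ell).$$
This is symmetric and continuous in $\mathbf x\in[0,1)^d$. The next result is known; see Liese and Vajda (2006) and Mu et al. (2021).

**Proposition 1.** *With $\Phi''$ the second derivative in the sense of measures,*
$$\mathcal D_\Phi(\boldsymbol\rho)=\int_{(0,\infty)}\big(\min(1,t)-B_{\mathbf x}(\log t)\big)\,\Phi''(dt). \tag{2}$$
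*Consequently, $\boldsymbol\rho\preceq\widetilde{\boldsymbol\rho}$ if and only if $B_{\mathbf x}\ge B_{\widetilde{\mathbf x}}$ on $\mathbb R$.*

*Proof.* Write
$$\Phi(v)=\Phi'_+(1)(v-1)+\int_{(0,1]}(t-v)_+\,\Phi''(dt)+\int_{(1,\infty)}(v-t)_+\,\Phi''(dt).$$
Substituting $v=e^L$ and taking expectations under $Q$ gives (2). For necessity in the last statement, let $\Phi''$ be a point mass. ∎

*3.2. A differential criterion*

For $\mathbf x\in(0,1)^d$, put
$$g_j=p_{(\mathbf x,x_j,x_j)},\qquad J_j=\frac{g_j+x_jg_j'}{1-x_j}.$$
When comparing two coordinates, we write $x=x_1$ and $y=x_2$, assume $x>y$, and put $f=p_{(\mathbf x,x,x,y,y)}$. Characteristic functions show that
$$g_1=f-yf'',\qquad g_2=f-xf''. \tag{3}$$

**Proposition 2.** *On $(0,1)^d$, the map $\mathbf x\mapsto B_{\mathbf x}(\ell)$ is continuously differentiable, and*
$$\frac{\partial B_{\mathbf x}(\ell)}{\partial x_j}=-\frac12J_j(\ell-I),\qquad J_j\ge\frac{g_j}{2}. \tag{4}$$
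*Moreover,*
$$J_1-J_2=\frac{x-y}{1-y}\,\big(J_1+f'+f''\big). \tag{5}$$

*Proof.* The distribution function $B_{\mathbf x}$ has characteristic function $\chi_{\mathbf x}(\omega)=e^{i\omega I}\widehat p_{\mathbf x}(\omega)/(1+i\omega)$. Since $1+x_j\omega^2+i\omega(1-x_j)=(1+i\omega)(1-ix_j\omega)$,
$$\frac{\partial\chi_{\mathbf x}}{\partial x_j}=\frac{\chi_{\mathbf x}}2\left(\frac{i\omega}{1-x_j}-\frac{\omega^2}{1+x_j\omega^2}\right)=\frac{i\omega}2\,e^{i\omega I}\,\widehat J_j(\omega).$$
Here $\widehat J_j(\omega)=O((1+|\omega|)^{-3})$, locally uniformly in $\mathbf x$. For fixed $\mathbf x'$, we may therefore differentiate the inversion formula
$$B_{\mathbf x}(\ell)-B_{\mathbf x'}(\ell)=-\frac1{2\pi}\int_{\mathbb R} e^{-i\omega\ell}\,\frac{\chi_{\mathbf x}(\omega)-\chi_{\mathbf x'}(\omega)}{i\omega}\,d\omega$$
under the integral sign. This gives the first part of (4).

The function $g_j+\rho_jg_j'$ has Fourier transform $\widehat p_{\mathbf x}(\omega)/(1+i\rho_j\omega)$, so it is the density of $W-\rho_j\mathcal E$. From
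$$g_j+x_jg_j'=(1-\rho_j)g_j+\rho_j(g_j+\rho_jg_j') \tag{6}$$
we get $J_j\ge g_j/(1+\rho_j)\ge g_j/2$. Finally, (3) gives $(1-x)J_1-(1-y)J_2=(x-y)(f'+f'')$, which is (5). ∎

Formula (4) recovers the known monotonicity in each canonical correlation. It also allows two of them to be compared.

**Proposition 3.** *Let $s>0$ and $0<\tau<d$. The following are equivalent.*

*(i) $\boldsymbol\rho\preceq\widetilde{\boldsymbol\rho}$ whenever $\boldsymbol\rho^s\prec_w\widetilde{\boldsymbol\rho}^{\,s}$ and $\sum_j\widetilde\rho_j^{\,s}=\tau$.*

*(ii) The same holds with $\prec$ in place of $\prec_w$.*

*(iii) $x^{1-s/2}J_1\ge y^{1-s/2}J_2$ on $\mathbb R$, for all $\mathbf x\in(0,1)^d$ with $x_1>x_2$ and $\sum_jx_j^{s/2}=\tau$.*

*Proof.* Clearly (i) implies (ii). By (4), a transfer from $\rho_2^s$ to $\rho_1^s$ changes $B_{\mathbf x}(\ell)$ at the rate
$$-\frac1s\big(x^{1-s/2}J_1-y^{1-s/2}J_2\big)(\ell-I).$$
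Thus (ii) implies (iii), by Proposition 1.

Conversely, (iii) and (M2) give (ii) for vectors with positive entries. For zero entries, take convex combinations of both $\boldsymbol\rho^s$ and $\widetilde{\boldsymbol\rho}^{\,s}$ with $(\tau/d,\dots,\tau/d)$ and use continuity of $B_{\mathbf x}(\ell)$. Lastly, (M1) and monotonicity turn (ii) into (i). ∎

## 4. Ordering at any strength of dependence

Our first main result needs no assumption on the size of the canonical correlations.

**Theorem 1.** *For all $d\ge2$ and $\boldsymbol\rho,\widetilde{\boldsymbol\rho}\in[0,1)^d$,*
$$\boldsymbol\rho^{3/2}\prec_w\widetilde{\boldsymbol\rho}^{\,3/2}\quad\Longrightarrow\quad\boldsymbol\rho\preceq\widetilde{\boldsymbol\rho}.$$
*The exponent is optimal: for every $s>3/2$ and $d\ge2$, there are vectors with $\boldsymbol\rho^s\prec\widetilde{\boldsymbol\rho}^{\,s}$ whose total variation distances satisfy $\mathcal D_{|t-1|}(\boldsymbol\rho)>\mathcal D_{|t-1|}(\widetilde{\boldsymbol\rho})$.*

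Increasing convex maps preserve weak majorization. Hence the implication holds for an exponent $s>0$ exactly when $s\le3/2$. Taking the extreme vectors in the majorization order gives the following bounds.

**Corollary 1.** *Let $b=(\sum_j\rho_j^{3/2})^{2/3}$. Then $d^{-2/3}(b,\dots,b)\preceq\boldsymbol\rho$. If $b<1$, then every $\mathcal D_\Phi(\boldsymbol\rho)$ is at most the Φ-dependence of a bivariate Gaussian copula with correlation $b$.*

**Example 2.** Since $2(0.5)^{3/2}<(0.8)^{3/2}$, we have $(0.5,0.5)\preceq(0.8,0)$. All Φ-dependence measures agree on this, although the first copula has the larger second canonical correlation and the larger sum.

*Remark 1.* For $d=2$, we show in the Appendix that
$$\lim_{\varepsilon\downarrow0}\frac{\mathcal D_{|t-1|}(\varepsilon\boldsymbol\rho)}{\varepsilon}=\frac2\pi\int_0^{\pi/2}\sqrt{\rho_1^2\cos^2\theta+\rho_2^2\sin^2\theta}\,d\theta. \tag{7}$$
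In this limit, Corollary 1 says that an ellipse with semi-axes $\rho_1,\rho_2$ has perimeter at least $2\pi\big((\rho_1^{3/2}+\rho_2^{3/2})/2\big)^{2/3}$. This inequality for Muir's approximation was conjectured by Vuorinen and proved by Barnard et al. (2000); see also Alzer and Qiu (2004). Theorem 1 contains it as the limiting case of a single Φ.

## 5. Ordering under strong dependence

*5.1. A sharp threshold*

By Theorem 1 of De Keyser and Gijbels (2023), the rank-based plug-in estimator of the mutual information has asymptotic variance
$$\zeta^2=\frac12\operatorname{Tr}\big((\mathbb I-\mathbf R\mathbf R_0^{-1})^2\big)=\sum_j\rho_j^2.$$
The diagonal correction in their formula vanishes here, because $\mathbb I-\mathbf R_0^{-1}\mathbf R$ has zero diagonal blocks. The same quantity decides when the exponent 3/2 can be replaced by 2.

**Theorem 2.** *Let $d\ge2$ and $\tau_d=\min(d-1,4)$. For $\boldsymbol\rho,\widetilde{\boldsymbol\rho}\in[0,1)^d$ with $\sum_j\widetilde\rho_j^{\,2}\ge\tau_d$,*
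$$\boldsymbol\rho^{2}\prec_w\widetilde{\boldsymbol\rho}^{\,2}\quad\Longrightarrow\quad\boldsymbol\rho\preceq\widetilde{\boldsymbol\rho}.$$
*For $d=2$ and for every $d\ge6$, the threshold is optimal: for each $\tau\in(0,\tau_d)$, the implication fails for some pair with $\sum_j\rho_j^2=\sum_j\widetilde\rho_j^{\,2}=\tau$.*

In particular, for given $d$ and $\zeta\ge2$, equal canonical correlations minimize all Φ-dependence measures simultaneously.

*Remark 2.* No dimension-free threshold allows an exponent $s>2$. The map $t\mapsto-\log(1-t^{2/s})$ is then strictly concave near zero, so two small canonical correlations give a counterexample for the mutual information. Appending the same canonical correlations to both vectors preserves the counterexample and makes $\zeta$ arbitrarily large.

**Example 3.** Take $d=2$, so that $\tau_d=1$. Since $2(0.72)^2<0.9^2+0.5^2=1.06$, we get $(0.72,0.72)\preceq(0.9,0.5)$. Theorem 1 does not cover this pair, as the sums of the 3/2 powers are about $1.222$ and $1.207$.

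*5.2. Testing independence*

With repeated observations, weak dependence also reaches the threshold. For $0<\alpha<1$, let $\pi_n(\alpha;\boldsymbol\rho)$ be the power of the most powerful level $\alpha$ test of the simple hypothesis $Q$ against $P$, based on $n$ independent observations from the copula. Let $Z$ be standard normal, with quantiles $z_{1-\alpha}$.

**Corollary 2.** *(i) If $\boldsymbol\rho^2\prec_w\widetilde{\boldsymbol\rho}^{\,2}$ and $n\sum_j\widetilde\rho_j^{\,2}\ge4$, then $\pi_n(\alpha;\boldsymbol\rho)\le\pi_n(\alpha;\widetilde{\boldsymbol\rho})$ for all $\alpha$.*

*(ii) If $n\zeta^2\ge4$, then*
$$\pi_n(\alpha;\boldsymbol\rho)\ge\mathbb P\big(Z\ge z_{1-\alpha}-\sqrt n\,\zeta\big).$$
*The right side is the infimum of the power over all dimensions and all $\boldsymbol\rho$ with this value of $\zeta$.*

*(iii) If $\zeta\ge2$, then $\mathcal D_\Phi(\boldsymbol\rho)\ge\mathbb E\big[\Phi(e^{\zeta Z-\zeta^2/2})\big]$ for all Φ.*

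*Proof.* A sample of size $n$ corresponds to repeating each canonical correlation $n$ times, which preserves weak majorization. Let $\mathbf x^{(n)}$ be the repeated list. By the Neyman–Pearson lemma,
$$\pi_n(\alpha;\boldsymbol\rho)=\inf_{t>0}\big\{t\alpha+1-B_{\mathbf x^{(n)}}(\log t)\big\}. \tag{8}$$
So (i) follows from Theorem 2 and Proposition 1.

Pad $\mathbf x^{(n)}$ with zeros to length $m$. It majorizes the constant list $\mathbf u_m$ with entries $n\zeta^2/m$, whence $B_{\mathbf x^{(n)}}\le B_{\mathbf u_m}$. As $m\to\infty$, the variable $I+W$ associated with $\mathbf u_m$ converges in law to $\mathcal N(n\zeta^2/2,n\zeta^2)$. Thus $B_{\mathbf u_m}$ converges pointwise to its counterpart for testing $\mathcal N(0,1)$ against $\mathcal N(\sqrt n\zeta,1)$.

Formulas (2) and (8) hold for that pair as well, giving the bounds in (ii) and (iii). The pointwise convergence, with $m$ a multiple of $n$, also shows through (8) that the bound in (ii) is approached. ∎

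The familiar normal approximation to the power is therefore a guaranteed lower bound once $n\ge4/\zeta^2$, in every dimension.

## 6. Discussion

We have found the optimal exponents for which majorization of canonical correlations makes the choice of Φ irrelevant, and the optimal dimension-free threshold for the exponent 2. The conditions are sufficient; we do not claim that they describe every ordered pair. For $d\in\{3,4,5\}$, we have not determined the smallest threshold in Theorem 2.

The restriction to two random vectors matters. With two groups, the eigenvalues of $\mathbf R_0^{-1}\mathbf R$ other than $1$ are $1\pm\rho_j$. By Theorem 1, majorization of the eigenvalues then orders all Φ-dependence measures.

This fails for three groups. Take three groups of size two, with the triple of first components independent of the triple of second components, so that $\mathbf R_0=\mathbb I$. By the Schur–Horn theorem, the correlation matrix of a triple can have any positive spectrum with sum 3. The spectra $(1.9,0.55,0.55)$ and $(1.7,0.65,0.65)$ together majorize two copies of $(1.8,0.65,0.55)$. For $\Phi(t)=1/t-1$, however, $1+\mathcal D_\Phi=\prod_j\lambda_j(2\lambda_j-1)^{-1/2}$ in terms of the eigenvalues, and
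$$\frac{1.9\cdot1.7}{\sqrt{2.8\cdot2.4}}<1.2461<\frac{1.8^2}{2.6}.$$
The majorizing spectrum thus has the smaller dependence. Sharp conditions for three or more groups remain to be found.

## References

Ali, S. M. and Silvey, S. D. (1965). A further result on the relevance of the dispersion of a Radon–Nikodym derivative to the problem of measuring association. *J. R. Stat. Soc. B*, 27, 108–110.

Alzer, H. and Qiu, S.-L. (2004). Monotonicity theorems and inequalities for the complete elliptic integrals. *J. Comput. Appl. Math.*, 172, 289–312.

Barnard, R. W., Pearce, K. and Richards, K. C. (2000). An inequality involving the generalized hypergeometric function and the arc length of an ellipse. *SIAM J. Math. Anal.*, 31, 693–699.

Butucea, C., Delmas, J.-F., Dutfoy, A. and Schoonaert, A. (2026). The Csiszár order for ranking the importance of input random variables. arXiv:2611.25994.

De Keyser, S. and Gijbels, I. (2023). Parametric dependence between random vectors via copula-based divergence measures. arXiv:2302.13611.

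Huffmann, J. and Mittelbach, M. (2021). On the distribution of the information density of Gaussian random vectors: explicit formulas and tight approximations. arXiv:2105.03925.

Joe, H. (1987). Majorization, randomness and dependence for multivariate distributions. *Ann. Probab.*, 15, 1217–1225.

Joe, H. (1989). Relative entropy measures of multivariate dependence. *J. Amer. Statist. Assoc.*, 84, 157–164.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific J. Math.*, 13, 1251–1279.

Liese, F. and Vajda, I. (2006). On divergences and informations in statistics and information theory. *IEEE Trans. Inform. Theory*, 52, 4394–4412.

Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

Mordant, G. and Segers, J. (2022). Measuring dependence between random vectors via optimal transport. *J. Multivariate Anal.*, 189, 104912.

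Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 89, 475–506.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

## Appendix

### Proof of Theorem 1

**Reduction to two canonical correlations**

For $d\ge3$, the functions $g_1,g_2,f$ and their first two derivatives arise from their versions for the list $(x,y)$ by convolution with $p_{(x_3,\dots,x_d)}$. Hence, for a constant $K$, the inequality
$$KJ_1+f'+f''\ge0\quad\text{on }\mathbb R \tag{A1}$$
holds for every $d$ once it holds for $d=2$. We take $d=2$ throughout this proof, and write $\rho=\sqrt x$, $r=\sqrt y$ and $\kappa=(y/x)^{1/4}$.

**Angular representations**

Let $\theta$ be uniform on $(0,\pi/2)$. For $z\in\mathbb R$, put
$$\sigma=\sqrt{x\cos^2\theta+y\sin^2\theta}\in(r,\rho),\qquad w=|z|/\sigma.$$
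For independent chi-squared variables $U_1,U_2$, the ratio $U_1/(U_1+U_2)$ is independent of the sum. With degrees of freedom $(1,1)$, $(3,1)$ and $(3,3)$, its law is that of $\cos^2\theta$ reweighted by $1$, $2\cos^2\theta$ and $8\cos^2\theta\sin^2\theta$, respectively. The characteristic functions $(1+\omega^2)^{-j}$, $j=1,2,3$, belong to the densities
$$\tfrac12e^{-|z|},\qquad\tfrac14(1+|z|)e^{-|z|},\qquad\tfrac1{16}(3+3|z|+z^2)e^{-|z|}.$$
Therefore (1) gives
$$p_{\mathbf x}=\tfrac12\mathbb E\big[\sigma^{-1}e^{-w}\big],\qquad g_1=\tfrac12\mathbb E\big[\cos^2\theta\,\sigma^{-1}(1+w)e^{-w}\big],$$
$$f=\tfrac12\mathbb E\big[\cos^2\theta\sin^2\theta\,\sigma^{-1}(3+3w+w^2)e^{-w}\big].$$
The formula for $g_2$ is that for $g_1$ with the weight $\sin^2\theta$ instead of $\cos^2\theta$. With the abbreviation
$$\langle F\rangle=\tfrac12\mathbb E\big[\cos^2\theta\sin^2\theta\,\sigma^{-3}e^{-w}F\big],$$
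differentiation yields
$$f'(z)=-z\langle1+w\rangle,\qquad f''(z)=\langle w^2-w-1\rangle. \tag{A2}$$

Define
$$\beta=\frac{g_1(0)}{g_2(0)},\qquad\gamma=-\frac{g_1(0)}{f''(0)}=\frac{\mathbb E[\cos^2\theta\,\sigma^{-1}]}{\mathbb E[\cos^2\theta\sin^2\theta\,\sigma^{-3}]}.$$
By (3), $\beta<1$ and $\gamma=(x-y)\beta/(1-\beta)$. We compare $\gamma$ with
$$\gamma_0=\frac{(x-y)\kappa}{1-\kappa}=x(\kappa+\kappa^2+\kappa^3)+y. \tag{A3}$$

**Lemma 1.** *Let $d=2$ and $0<y<x<1$.*

*(i) We have $\beta\ge\kappa$ and $\gamma\ge\gamma_0$. If $\kappa\le1/8$, then $\gamma\ge9\gamma_0/8$.*

*(ii) We have $g_1+xg_1'\ge\gamma\langle1+(1-\rho)w\rangle$ on $\mathbb R$.*

*(iii) Inequality (A1) holds whenever $K\gamma\ge1+x/8$.*

*Proof of (i).* Start the arithmetic-geometric mean iteration at $(a_0,b_0)=(\rho,r)$, and call its limit $M$. Put $c_n=(a_n^2-b_n^2)^{1/2}$, $A=a_1=(\rho+r)/2$ and $G=b_1=\sqrt{\rho r}$. Gauss's formulas (Olver et al., 2010, §19.8(i)) state that
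$$\mathbb E[\sigma^{-1}]=\frac1M,\qquad\mu:=\frac{\mathbb E[\sigma]}{\mathbb E[\sigma^{-1}]}=A^2-\sum_{n\ge2}2^{n-1}c_n^2.$$
Since $c_{n+1}=(a_n-b_n)/2\le c_n/2$, the series is at most $4c_2^2=(A-G)^2$. Thus
$$\mu\ge G(2A-G)=x\kappa(1-\kappa+\kappa^2)=\frac{y+\kappa x}{1+\kappa}.$$
As $\cos^2\theta=(\sigma^2-y)/(x-y)$, we have $\beta=(\mu-y)/(x-\mu)$. So $\beta\ge\kappa$, and hence $\gamma\ge\gamma_0$.

Next, $\mathbb E[\sigma]\ge2\rho/\pi$ and $M\ge\sqrt{AG}\ge\rho\sqrt{\kappa/2}$. For $\kappa\le1/8$, it follows that
$$\beta\ge\frac\mu x-\kappa^4\ge\frac{\sqrt{2\kappa}}\pi-\kappa^4\ge\Big(\frac4\pi-\frac1{512}\Big)\kappa\ge\frac98\kappa.$$
This gives $\gamma\ge9\gamma_0/8$.

*Proof of (ii).* We show that
$$g_1\ge\gamma\langle1+w\rangle\ \text{ on }\mathbb R,\qquad g_1+\rho g_1'\ge\gamma\langle1\rangle\ \text{ on }[0,\infty). \tag{A4}$$
For $z\ge0$, claim (ii) then follows from (6). For $z<0$, it follows from the first inequality and $g_1'(z)\ge0$.

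The difference of the two sides of the first inequality is
$$\frac12\,\mathbb E\left[\frac{\cos^2\theta}{\sigma}\Big(1-\gamma\frac{\sin^2\theta}{\sigma^2}\Big)(1+w)e^{-w}\right].$$
Both $1-\gamma\sin^2\theta/\sigma^2$ and $(1+w)e^{-w}$ are nondecreasing in $\sigma$. By the definition of $\gamma$, the former has integral zero against the weight $\cos^2\theta/\sigma$. Chebyshev's association inequality shows that the difference is nonnegative.

For the second inequality, recall that $g_1+\rho g_1'$ is the density of $W-\rho\mathcal E$. The formula for $p_{\mathbf x}$ gives
$$(g_1+\rho g_1')(z)=\frac12\,\mathbb E\left[\frac{e^{-z/\sigma}}{\rho+\sigma}\right],\qquad z\ge0. \tag{A5}$$
So we must prove $\mathbb E[\delta(\sigma)e^{-z/\sigma}]\ge0$, where
$$\delta(\sigma)=\frac1{\rho+\sigma}-\gamma\,\frac{(x-\sigma^2)(\sigma^2-y)}{(x-y)^2\sigma^3}.$$
We use a sign change argument in the style of Karlin and Novikoff (1963), based on three properties of $\delta$.

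First, $\mathbb E[\delta(\sigma)]=0$, by (A5) at $z=0$ and the definition of $\gamma$.

Second, $\mathbb E[\delta(\sigma)/\sigma]\le0$. To see this, note that $g_1-xg_1''=p_{\mathbf x}$ and $p_{\mathbf x}(0)=g_1(0)+g_2(0)=1/(2M)$. Hence $xg_1''(0)=-g_2(0)$, and differentiating (A5) at $0+$ gives
$$\mathbb E\left[\frac1{\sigma(\rho+\sigma)}\right]=\frac{2g_2(0)}\rho=\frac1{\rho M(1+\beta)}.$$
Applying $\partial_x\partial_y$ to the classical integral $\mathbb E[\log\sigma^2]=2\log A$ gives
$$\mathbb E[\cos^2\theta\sin^2\theta\,\sigma^{-4}]=\frac1{8\rho rA^2}.$$
It remains to check that $\gamma M(1+\beta)\ge8rA^2$. We have $\gamma_0=2AG(1+\kappa)$, $r=G\kappa$ and $(1+\kappa)^2/\kappa=2(A+G)/G$. By (i) and $M\ge\sqrt{AG}$,
$$\frac{\gamma M(1+\beta)}{8rA^2}\ge\frac{M(1+\kappa)^2}{4\kappa A}=\frac{M(A+G)}{2AG}\ge1.$$

Third, $\delta$ has the sign of
$$(\sigma^2-x)(\sigma^2-y)(\sigma+\rho)+\frac{(x-y)^2}{\gamma}\sigma^3.$$
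The coefficients of this polynomial have signs $+,+,*,-,+,+$, with $*$ unspecified. By Descartes' rule, it has at most two positive zeros. Since $\delta$ is positive at $r$ and $\rho$ and has mean zero, its signs on $[r,\rho]$ are $+,-,+$, with zeros $\sigma_1<\sigma_2$.

Let $t\mapsto e_0-e_1t$ agree with $t\mapsto e^{-zt}$ at $1/\sigma_1$ and $1/\sigma_2$. Then $e_1\ge0$. By convexity, $(e^{-z/\sigma}-e_0+e_1/\sigma)\,\delta(\sigma)\ge0$ on $[r,\rho]$. Therefore
$$\mathbb E[\delta(\sigma)e^{-z/\sigma}]\ge e_0\,\mathbb E[\delta(\sigma)]-e_1\,\mathbb E[\delta(\sigma)/\sigma]\ge0,$$
which proves (A4).

*Proof of (iii).* Put $N=K\gamma/(1-x)$, $v=(1-\rho)w$ and $c=9/(8(1+\rho))$. The assumption says that $N-1\ge xc/(1-\rho)$. Using (ii), (A2) and $z\le\rho w$, we obtain
$$\begin{aligned}
KJ_1+f'+f''&\ge\big\langle N(1+v)-\rho w(1+w)+w^2-w-1\big\rangle\\
&=\big\langle(N-1)(1+v)-2\rho w+(1-\rho)w^2\big\rangle\\
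&\ge\frac1{1-\rho}\big\langle v^2-(2\rho-xc)v+xc\big\rangle.
\end{aligned}$$
As $\rho c=9/8-c$, the last quadratic has discriminant $x\big((7/8+c)^2-4c\big)$. The factor $(7/8+c)^2-4c$ is convex in $c$ and negative at both ends of the range $[9/16,9/8]$ of $c$. So the quadratic is positive. ∎

**Sufficiency of the exponent 3/2**

By Proposition 3, we need $J_1/\kappa\ge J_2$. From (5) and (A3),
$$\frac{J_1}\kappa-J_2=\frac{x-y}{1-y}\big(KJ_1+f'+f''\big),\qquad K=1+\frac{1-y}{\gamma_0}.$$
Here $K\gamma_0=1+x(\kappa+\kappa^2+\kappa^3)$. If $\kappa\ge1/8$, Lemma 1(i) gives $K\gamma\ge1+x/8$. If $\kappa\le1/8$, it gives $K\gamma\ge9/8\ge1+x/8$. In both cases Lemma 1(iii) applies.

**Optimality of the exponent**

We have $\mathcal D_{|t-1|}=2\,\mathbb E_P[(1-e^{-L})_+]$. At $\varepsilon\boldsymbol\rho$, the variable $L$ is distributed under $P$ as $\varepsilon W$ plus a constant of order $\varepsilon^2$. Since $(1-e^{-L})_+\le L_+$, dominated convergence gives
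$$\mathcal D_{|t-1|}(\varepsilon\boldsymbol\rho)/\varepsilon\to\mathbb E|W|=\mathbb E[\sigma].$$
This is (7).

The partial derivatives of $\mathbb E[\sigma]$ in $x$ and $y$ are $g_1(0)$ and $g_2(0)$. A small transfer from $r^s$ to $\rho^s$ thus strictly decreases $\mathbb E[\sigma]$ if $(x/y)^{1-s/2}\beta<1$. As $y\uparrow x$, we have $\gamma\to4x$. Since $\beta=\gamma/(\gamma+x-y)$,
$$\log\big((x/y)^{1-s/2}\beta\big)=\frac{3-2s}{4x}(x-y)+o(x-y).$$
For $s>3/2$, this is negative when $y$ is close to $x$. Multiplying both resulting vectors by a small $\varepsilon$, and appending zeros if $d>2$, gives the counterexample. ∎

### Proof of Theorem 2

The constant 4 enters through the second part of the following lemma.

**Lemma 2.** *Let $p=p_{\mathbf a}$ for a list of length at least four.*

*(i) For $z>0$ and $h=-p'(z)/p(z)\ge0$, we have $p''(z)/p(z)\ge h^2-h/z$.*

*(ii) If all $a_j\le1$ and $\sum_ja_j\ge4$, then*
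$$p+p'+p''\ge0\ \text{ on }\mathbb R,\qquad p+p'\ge0\ \text{ on }(-\infty,3].$$

*Proof of (i).* By (1), $p'=-z\,\mathbb E[V^{-1}\varphi_V]$ and $p''=z^2\,\mathbb E[V^{-2}\varphi_V]-\mathbb E[V^{-1}\varphi_V]$. Now apply the Cauchy–Schwarz inequality.

*Proof of the first inequality in (ii).* The functions $p$ and $p''$ are even, and $p'\ge0$ on the negative axis. By continuity it suffices to take $z>0$. For $z\ge1$, part (i) gives $p+p'+p''\ge p\,(1-h)^2\ge0$.

Let $0<z\le1$. Fourier inversion gives
$$\pi\,(p+p'+p'')(z)=\int_0^\infty\operatorname{Re}\big(H(\omega)e^{iz\omega}\big)\,\Lambda(\omega)\,d\omega,$$
where
$$\Lambda(\omega)=(1+\omega^2)^2\,\widehat p(\omega),\qquad H(\omega)=\frac{1-\omega^2+i\omega}{(1+\omega^2)^2}=\frac{3}{4(1-i\omega)^2}+\frac1{4(1+i\omega)^2}.$$
The positive function $\Lambda$ is nonincreasing on $[0,\infty)$, because
$$(\log\Lambda)'(\omega)=\frac{4\omega}{1+\omega^2}-\sum_j\frac{a_j\omega}{1+a_j\omega^2}\le0.$$
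After integration by parts, it is therefore enough to prove
$$\Psi(t):=\int_0^t\operatorname{Re}\big(H(\omega)e^{iz\omega}\big)\,d\omega\ge0\qquad\text{for all }t\ge0.$$

The case $\Lambda\equiv1$ corresponds to the density $(1+|z|)e^{-|z|}/4$, which shows that $\Psi(\infty)=\pi ze^{-z}/4$. For $t>0$, rotate the ray $[t,\infty)$ to $t+i[0,\infty)$. No pole is crossed, and $|H|\le t^{-2}$ on the new ray. Hence
$$|\Psi(\infty)-\Psi(t)|\le\frac1{zt^2}.$$
Define $t_0$ by $zt_0=\frac\pi2(1+z/4)$. On $[0,1]$, the increasing function $e^z/(1+z/4)^2$ is at most $16e/25<\pi^3/16$. So $1/(zt_0^2)<\Psi(\infty)$, and $\Psi>0$ on $[t_0,\infty)$.

To treat $[0,t_0]$, consider the phase of $H(\omega)e^{iz\omega}$. It equals $z\omega+\pi-\operatorname{arccot}(\omega-1/\omega)$, with arccot taking values in $(0,\pi)$, and it increases from $0$. Since $zt_0<2$,
$$\operatorname{arccot}(t_0-1/t_0)>\arctan(1/t_0)>\arctan(z/2)\ge\frac{\pi z}8.$$
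The phase at $t_0$ is thus below $3\pi/2$. On $[0,t_0]$, the function $\Psi$ therefore first increases and then decreases. As $\Psi(0)=0$ and $\Psi(t_0)>0$, it is nonnegative there as well.

*Proof of the second inequality in (ii).* This is clear for $z\le0$. The first inequality gives $(p+p')'\ge-p\ge-p(0)$. Hence $(p+p')(z)\ge p(0)(1-z)\ge0$ for $0\le z\le1$.

For $1\le z\le3$, put $\lambda=9/(4z^2)$. Differentiating $\mathbb E[e^{-\lambda V/2}]=\prod_j(1+\lambda a_j)^{-1/2}$ with respect to $\lambda$ yields
$$\frac{\mathbb E[Ve^{-\lambda V/2}]}{\mathbb E[e^{-\lambda V/2}]}=\sum_j\frac{a_j}{1+\lambda a_j}\ge\frac4{1+\lambda}\ge z.$$
The last step amounts to $4z^2-16z+9\le0$, which holds on $[1,3]$. The function $\psi(v)=v^{-1}e^{\lambda v/2}\varphi_v(z)$ is nondecreasing, since
$$(\log\psi)'(v)=\frac{\lambda v^2-3v+z^2}{2v^2}=\frac{(\sqrt\lambda\,v-z)^2}{2v^2}.$$
Consequently,
$$(p+p')(z)=\mathbb E\big[(V-z)e^{-\lambda V/2}\psi(V)\big]\ge\psi(z)\,\mathbb E\big[(V-z)e^{-\lambda V/2}\big]\ge0.$$
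This completes the proof of the lemma. ∎

By Proposition 3 and (5), the implication in Theorem 2 follows if
$$T:=J_1+f'+f''\ge0\quad\text{on }\mathbb R$$
whenever $\sum_jx_j\ge\tau_d$. Under this assumption, either $\sum_jx_j\ge4$, or $\sum_jx_j\ge d-1$ and hence $x+y\ge1$.

**Case $y\ge1/3$**

It suffices to take $d=2$. By (A3) and Lemma 1(i), $\gamma\ge4y\ge1+x/8$. Lemma 1(iii) applies with $K=1$.

**The range $z\ge3$ when $y\le1/3$**

Here $d$ is arbitrary. Put $\Gamma=2-y\in[5/3,2]$ and $h=-f'/f$. By (3), (4) and Lemma 2(i),
$$2T\ge f+2f'+\Gamma f''\ge f\cdot\big(\Gamma h^2-(2+\Gamma/3)h+1\big).$$
The discriminant $(\Gamma^2-24\Gamma+36)/9$ is negative on $[5/3,2]$. So $T(z)\ge0$ for $z\ge3$, and only $z\le3$ needs attention in the two remaining cases.

**Case $y\le1/3$ and $\sum_jx_j\ge4$**

Lemma 2(ii) applies to both $g_1$ and $f$. For $z\le3$,
$$J_1=g_1+\frac{x}{1-x}(g_1+g_1')\ge g_1=f-yf''.$$
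Therefore
$$T\ge y\,(f+f')+(1-y)(f+f'+f'')\ge0.$$

**Case $y\le1/3$ and $x+y\ge1$**

Again it suffices to prove $T\ge0$ on $\mathbb R$ for $d=2$. If $\kappa\ge2/3$, then (A3) and Lemma 1(i) give $\gamma\ge y+38x/27\ge1+x/8$, and Lemma 1(iii) applies with $K=1$.

If $\kappa\le2/3$, then
$$\frac\gamma{1-x}\ge\frac{\gamma_0}y=1+\kappa^{-1}+\kappa^{-2}+\kappa^{-3}\ge\frac{65}8>8.$$
For $z\le3$, Lemma 1(ii) and (A2) now give
$$T\ge\big\langle8-3(1+w)+w^2-w-1\big\rangle=\big\langle(w-2)^2\big\rangle\ge0.$$
This proves the implication.

**Optimality of the thresholds**

By Proposition 3 and (5), it suffices to find $\mathbf x$ with sum $\tau$ and $T(0)<0$.

For $d=2$ and $\tau<1$, take $x=\tau-y$ and let $y\downarrow0$. The angular representations show that $g_1(0)$ stays bounded while $g_2(0)\to\infty$. Hence $\beta\to0$ and $\gamma\to0$. For small $y$,
$$T(0)=g_1(0)\Big(\frac1{1-x}-\frac1\gamma\Big)<0.$$

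For $d=6$ and $\tau<4$, take $x=2\varepsilon$, $y=\varepsilon$ and $x_3=\dots=x_6=(\tau-3\varepsilon)/4$. As $\varepsilon\downarrow0$, dominated convergence gives
$$T(0)=\frac1\pi\int_0^\infty\Big(\frac{\widehat g_1(\omega)}{1-x}-\omega^2\widehat f(\omega)\Big)d\omega\ \longrightarrow\ \frac1\pi\int_0^\infty\frac{1-\omega^2}{(1+\tau\omega^2/4)^2}\,d\omega=\frac{\tau-4}{2\tau^{3/2}}<0.$$
Appending zeros to the resulting counterexample covers all $d>6$. ∎
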